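# Lagrange Multiplier Selection in SPSA Algorithm for Stochastic Optimization with Degenerate Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switch updating extends simultaneous perturbation stochastic approximation (SPSA) to inequality constraints by taking gradient steps on violated constraints until feasibility is restored. If the active gradients are linearly independent, the switching frequencies tend to the Lagrange multiplier. Otherwise there may be a continuum of multipliers, and the mean dynamics do not decide among them. We show that, for convex problems, the measurement noise does. On an arbitrary convex body, the empirical distribution of the constraint steps almost surely tracks an explicit weighted surface-area measure, at a polynomial rate. For analytic problems, and for smooth problems with quadratic growth, the frequencies therefore converge to one canonical multiplier, provided that no two constraints are tangent. This multiplier does not depend on the order of the constraints, the starting point, the admissible gains or the noise distribution. At a degenerate vertex it is given by Wachspress coordinates, and computing it to high precision is #P-hard.

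## 1 Introduction

Stochastic approximation minimizes a loss function that can be measured only with noise. The SPSA algorithm [1] does so with two measurements per iteration. Constraints can be handled by projection [2], which may be expensive. Jia, Wei and Spall [3] replace projection by Polyak's switching rule [4]. Their switch updating (SU) algorithm follows each SPSA step with gradient steps on violated constraints. The cost of feasibility is then the number of these steps.

The problem considered here is
$$\min\ L(\theta)\quad\text{s.t.}\quad \theta\in\Theta=\{\theta\in\mathbb R^p: q_i(\theta)\le0,\ i=1,\dots,m\}.\tag{1.1}$$
All functions are convex, and $L$ is observed through $y(\theta)=L(\theta)+\varepsilon(\theta)$. Let $N_i(k)$ be the number of steps on constraint $i$ during the first $k$ iterations.

Under the linear independence constraint qualification (LICQ), [3, Proposition 5.1] identifies the limiting proportion of loss steps as $1/(1+\sum_i\lambda_i)$, where $\lambda$ is the unique multiplier. Asymptotic inference for constrained stochastic approximation also uses conditions that make the multiplier unique [5, 6]. LICQ fails, for example, whenever more than $p$ constraints meet at the solution. Classical ergodic results for subgradient methods [7, 8] then show that averaged dual quantities are asymptotically dual optimal, but they identify no limit. This is a case of the ambiguity of sliding motion at intersecting switching surfaces [9]. Selection theorems are known for interior-point methods [10, 11]. To our knowledge, it was not known whether the ratios $N_i(k)/k$ converge at all without uniqueness.

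This paper determines their behavior. For a convex body $K$ and $T>0$, put $Z_T(K)=\int_Ke^{-L/T}d\theta$. Define a measure $S_T$ on the unit sphere by
$$S_T(u)=\frac{T}{Z_T(\Theta)}\int_{\partial\Theta}u(n(\theta))\,e^{-L(\theta)/T}\,d\mathcal H(\theta),\tag{1.2}$$
where $n(\theta)$ is the outer unit normal and $\mathcal H$ is surface measure. Our main result, Theorem 4.3, states that the constraint steps are asymptotically distributed according to $S_{T_k}$, for an explicit sequence $T_k\to0$. It needs no smoothness of $\Theta$, no strict complementarity and, for suitable gains, no uniqueness of the solution. Under the additional conditions of Section 5, it yields
$$\frac{N_i(k)}k\longrightarrow\lambda_i^\circ:=\lim_{T\to0}\lambda_i(T),\qquad \lambda_i(T)=\frac{T}{Z_T(\Theta)}\int_{\Theta\cap\{q_i=0\}}\frac{e^{-L/T}}{\|\nabla q_i\|}\,d\mathcal H,\tag{1.3}$$
almost surely, however the violated constraint is chosen at each step.

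Formula (1.2) is suggested by reflected diffusions, whose stationary boundary measures are weighted surface measures [12, 13]. For projected Langevin algorithms, the law of the iterates is known to approximate a Gibbs law [14]. Those results do not cover the step counts of SU, where the noise is not Gaussian, restoration is not a projection, and the iterates collapse into a corner. Our proof uses no diffusion limit. It borrows the transport inequality for entropy [15] and the free-energy view of Langevin methods [16, 17]. The new step is to compare the algorithm with Gibbs laws on *perturbed* feasible sets. This makes the step counts an approximate supergradient of $T\log Z_T$, which can be identified even where the optimal value is not differentiable.

Section 2 describes the algorithm. Section 3 gives the assumptions and basic convergence estimates. Section 4 proves the main theorem. Section 5 derives the limiting step counts. Section 6 works out two examples, and Section 7 concludes.

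## 2 SPSA-based Switch Updating and Its Switching Measure

Let $a_k=a/(k+1+A)^\alpha$ and $c_k=c/(k+1)^\gamma$, with $a,c>0$ and $A\ge0$. Let $\Delta_k^{-1}$ be the componentwise inverse of a random vector $\Delta_k$. The SPSA step is
$$s_k=-a_k\,\frac{y(\theta_k+c_k\Delta_k)-y(\theta_k-c_k\Delta_k)}{2c_k}\,\Delta_k^{-1}.$$

**Algorithm 1 (SU [3]).** Choose $\theta_0\in\Theta$ and $\beta\ge0$. For $k=0,1,\dots$:

1. Set $z=\theta_k+s_k$ and $l=0$.
2. While $z\notin\Theta$, choose $i$ with $q_i(z)>0$, replace $z$ by $z-a_l'\nabla q_i(z)$, and increase $l$ by one. Here $a_l'=a_k[(k+l+1)/(k+2l+1)]^\beta$.
3. Set $\theta_{k+1}=z$.

In [3], $i$ is the smallest violated index. We allow any non-anticipating rule. Until Section 5, $\nabla q_i$ may be any subgradient.

**Definition 2.1.** Write the constraint steps of iteration $k$ as $-w_ln_l$, with $w_l>0$ and $\|n_l\|=1$. The *switching measure* of that iteration is
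$$\nu_k=a_k^{-1}\sum\nolimits_lw_l\,\delta_{n_l}.$$

We write $\nu(u)=\int u\,d\nu$ and $|\nu|=\nu(1)$. The support function of $K$ is $h_K(n)=\max_{x\in K}n^Tx$.

Suppose the $q_i$ are $G$-Lipschitz. A step $-wn$ taken at $z$ has $w\le Ga_k$, and convexity gives $n^Tz\ge h_\Theta(n)$. Hence, for every $x\in\mathbb R^p$,
$$\|z-wn-x\|^2\le\|z-x\|^2+2w\,[n^Tx-h_\Theta(n)]+Ga_kw.\tag{2.1}$$
Summing over the loop gives
$$\|\theta_{k+1}-x\|^2\le\|\theta_k+s_k-x\|^2+2a_k\int[n^Tx-h_\Theta(n)]\,\nu_k(dn)+Ga_k^2|\nu_k|.\tag{2.2}$$

Apart from termination, Sections 3 and 4 use the loop only through (2.2). Euclidean projection, regarded as a single step, also satisfies (2.2). Those sections therefore apply to the projected algorithm of [2] as well.

## 3 Convergence Analysis

Let $\mathcal F_k$ be the history up to the computation of $\theta_k$, and let $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Let $L^*$ be the optimal value and $\mathbb B$ the closed unit ball. Constants $C$ may depend on the problem and the algorithm parameters, but not on $k$ or $T$.

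**Assumption 1.** $L$ is convex and $C^3$. The $q_i$ are convex and $G$-Lipschitz on $\mathbb R^p$. They are all negative at some point, which we take as the origin, and $r\mathbb B\subset\Theta\subset D\mathbb B$ for some $r,D>0$.

**Assumption 2.** $\Delta_k$ is independent of $\mathcal F_k$. Its components are i.i.d. with a fixed symmetric law, bounded and bounded away from zero. The difference $\xi_k$ of the two measurement errors satisfies
$$\mathbb E[\xi_k\mid\mathcal F_k,\Delta_k]=0,\qquad \mathbb E[\xi_k^4\mid\mathcal F_k,\Delta_k]\le C.$$
Its conditional variance $\sigma_k^2=\mathbb E[\xi_k^2\mid\mathcal F_k,\Delta_k]$ is bounded away from zero, and $\mathbb E|\sigma_k^2-\sigma^2|=O(k^{-\delta})$ for some $\sigma,\delta>0$.

**Assumption 3.** For some minimizer $\theta^*$ and some $\rho\in[0,1]$,
$$\|\theta-\theta^*\|^2\le C(L(\theta)-L^*)^\rho\quad\text{on }\Theta.$$
The gains satisfy $Ga_0\le r$ and $1/2<\alpha<1$. With $\chi=\alpha-2\gamma$, they also satisfy
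$$\chi>0,\qquad(1-\rho)\chi<1-\alpha,\qquad(1-\rho/2)\chi<2\gamma.\tag{3.1}$$

These conditions cover a wide class of problems. Every convex body has a description as in Assumption 1. Constraints that are not globally Lipschitz can be modified away from $\Theta$.

For $\rho=0$ the growth condition is void. Thus $(\alpha,\gamma)=(0.6,0.2)$ is admissible for every problem satisfying Assumption 1. Under quadratic growth ($\rho=1$), condition (3.1) reads $\alpha/6<\gamma<\alpha/2$, which includes the customary pair $(0.602,0.101)$.

The last condition in Assumption 2 is not used in Propositions 3.1 and 3.2. By the latter, it holds if $\rho>0$ and the variance is a Lipschitz function of the measurement points.

Define the *temperature*
$$T_k=\sigma^2\,\mathbb E[\Delta_{k1}^{-2}]\,\frac{a_k}{8c_k^2}\asymp k^{-\chi}.$$
The noise-free part of the gradient estimate is bounded and uncorrelated with the noisy part. By Taylor expansion, its mean is $\nabla L(\theta_k)+O(c_k^2)$. Consequently,
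$$\mathbb E_ks_k=-a_k[\nabla L(\theta_k)+O(c_k^2)],\qquad \mathbb E_k\,s_ks_k^T=2a_kT_k\Sigma_k,\qquad \mathbb E_k\|s_k\|^4\le C(a_k/c_k)^4,\tag{3.2}$$
where $C^{-1}I\preceq\Sigma_k\preceq CI$ and $\mathbb E\|\Sigma_k-I\|=O(k^{-\delta}+c_k^2)$. We will use repeatedly that $a_k/c_k\asymp T_kc_k$.

**Proposition 3.1.** *Suppose Assumptions 1–3 hold. Every loop terminates, and*
$$a_k|\nu_k|\le C(a_k+\|s_k\|+\|s_k\|^2),\qquad \mathbb E_k[a_k^2|\nu_k|]\le Ca_kT_kc_k.\tag{3.3}$$
*If $B\subset[k,2k]$ consists of at least $1/a_k$ consecutive integers, then*
$$\mathbb E\Big(\sum\nolimits_{j\in B}|\nu_j|\Big)^2\le C|B|^2.\tag{3.4}$$

*Proof.* By (2.1) with $x=0$, each step lowers $\|z\|^2$ by at least $rw$. At a violated constraint, $\|\nabla q_i(z)\|\ge-q_i(0)/\|z\|$. Also $a_l'\ge2^{-\beta}a_k$. The step lengths within one loop are therefore bounded below, and the loop ends.

Apply (2.2) with $x=(1-t)\theta_k$, where $t=\min\{1,Ga_k/r+\|s_k\|\}$. Since $n^Tx-h_\Theta(n)\le-tr$ and $Ga_k\le tr$, we get
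$$tr\,a_k|\nu_k|\le(\|s_k\|+tD)^2.$$
This proves the first bound in (3.3). The second follows from (3.2).

Finally, summing (2.2) with $x=0$ gives
$$r\sum_{j\in B}a_j|\nu_j|\le D^2+\sum_{j\in B}\big(2\theta_j^Ts_j+\|s_j\|^2\big).$$
Split $\theta_j^Ts_j$ into its conditional mean and a martingale difference. The right side then has $L^2$ norm at most
$$C\big(1+|B|a_k+|B|^{1/2}a_k/c_k+|B|a_kT_k\big).$$
This is at most $C|B|a_k$, because $|B|\ge1/a_k\ge C^{-1}c_k^{-2}$. ∎

**Proposition 3.2.** *Suppose Assumptions 1–3 hold. Then $\mathbb E\|\theta_k-\theta^*\|^2\le CT_k^\rho$. If $\rho>0$ and $\alpha-\gamma>1/2$, then $\theta_k\to\theta^*$ almost surely.*

*Proof.* The case $\rho=0$ is trivial. Otherwise put $d_k=\|\theta_k-\theta^*\|^2$. By (2.2), (3.2) and (3.3),
$$\mathbb E_kd_{k+1}\le d_k-2a_k(L(\theta_k)-L^*)+Ca_kc_k^2d_k^{1/2}+Ca_kT_k.$$
By (3.1), $c_k^2\le CT_k^{1-\rho/2}$. The growth condition and Young's inequality give, for some $\mu_0>0$,
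$$\mathbb E_kd_{k+1}\le d_k-\mu_0a_kd_k^{1/\rho}+Ca_kT_k.\tag{3.5}$$
By Jensen's inequality, the numbers $\mathbb Ed_k\le4D^2$ obey the same recursion.

For large $k$, the map $d\mapsto d-\mu_0a_kd^{1/\rho}$ is increasing on $[0,8D^2]$. Moreover, $T_k^\rho-T_{k+1}^\rho=o(a_kT_k)$ by (3.1). Suppose $\mathbb Ed_k\le C_1T_k^\rho$ with $C_1$ large. Then either $C_1T_{k+1}^\rho\ge4D^2$, or
$$\mathbb Ed_{k+1}\le C_1T_k^\rho-(\mu_0C_1^{1/\rho}-C)a_kT_k\le C_1T_{k+1}^\rho.$$
Induction proves the first claim.

If $\alpha-\gamma>1/2$, then $\sum a_kT_k<\infty$. By (3.5), $d_k+C\sum_{j\ge k}a_jT_j$ is a nonnegative supermartingale. It converges almost surely, and its limit is zero by the first claim. ∎

## 4 Convergence Rate Analysis for the Switching Measure

Fix
$$0<\zeta<\min\Big\{\delta,\ \frac\gamma3,\ \frac{1-\alpha-(1-\rho)\chi}2,\ 2\gamma-\Big(1-\frac\rho2\Big)\chi\Big\}.\tag{4.1}$$
For large $k$, set $\eta=k^{-\zeta}$ and define
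$$B_k=\{k,\dots,k+\lceil\eta k\rceil-1\},\qquad\Gamma=\sum_{j\in B_k}a_j,\qquad\bar\nu=\frac1\Gamma\sum_{j\in B_k}a_j\,\mathbb E_k\nu_j.$$
On the block $B_k$, each of $a_j,c_j,T_j$ varies by a factor $1+O(\eta)$.

We use the Brenier–McCann theorem [18, Theorems 2.12 and 4.8]. It states that, for probability densities $\mu,\pi$ with finite second moments, there is a convex function $\varphi$ whose gradient pushes $\mu$ forward to $\pi$. Moreover,
$$\mu=\pi(\nabla\varphi)\det Q\qquad\mu\text{-almost everywhere},\tag{4.2}$$
where $Q$ is the density of the absolutely continuous part of the positive semidefinite matrix measure $D^2\varphi$.

Proposition 4.1 is the supergradient inequality mentioned in the introduction.

**Proposition 4.1.** *Suppose Assumptions 1–3 hold. For large $k$ there is an $\mathcal F_k$-measurable $e_k\ge0$, with $\mathbb Ee_k\le C\eta$, such that*
$$\log\frac{Z_T(K)}{Z_T(\Theta)}\le\frac{\bar\nu(h_K-h_\Theta)}T+e_k\tag{4.3}$$
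*for every $T\in\{T_j:j\in B_k\}$ and every convex body $K$ within Hausdorff distance $T$ of $\Theta$.*

*Proof.* We work conditionally on $\mathcal F_k$.

*Step 1: the comparison law.* Let $L_0=\min_KL$, so that $L_0\le L^*+CT$. Put
$$K_0=K\cap\{L\le L_0+2T\log(1/\eta)\}.$$
Contracting $K$ by the factor $1/2$ toward a minimizer and using convexity gives
$$\int_Ke^{-(L-L_0)/(2T)}\le2^p\int_Ke^{-(L-L_0)/T}.$$
Hence $Z_T(K_0)\ge(1-2^p\eta)Z_T(K)$.

Every point of $K_0$ is within distance $T$ of a feasible point with loss at most $L^*+CT\log k$. By Assumption 3, $K_0\subset\theta^*+R\mathbb B$ with $R^2=CT_k^\rho\log k$.

Let $\pi=e^{-L/T}1_{K_0}/Z_T(K_0)$. Then
$$\int L\pi+T\int\pi\log\pi=-T\log Z_T(K_0)\le-T\log Z_T(K)+C\eta T.\tag{4.4}$$

*Step 2: a Lyapunov function.* Independently of the algorithm and of each other, draw $J\in B_k$ with probabilities $a_j/\Gamma$, and draw $W$ with density
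$$\omega(v)\propto\exp\big(-\|v\|/(\eta^2T)\big).$$
From now on, $\mathbb E_k$ also averages over $J$ and $W$. Let $\mu$ be the conditional density of $Y=\theta_J+W$. It is positive and bounded and has exponential tails, so its entropy is finite.

Take $\varphi$ as in (4.2). Since $\mu>0$, the function $\varphi$ is finite and $\nabla\varphi\in K_0$ almost everywhere. Define
$$\psi=\varphi*\omega,\qquad V(\theta)=\tfrac12\|\theta\|^2-\psi(\theta).$$
These functions are fixed given $\mathcal F_k$. The function $\psi$ is convex and $C^2$, and $\nabla\psi\in K_0$ everywhere. Since $\|\nabla\psi-\theta^*\|\le R$,
$$V(\theta_k)-\inf V\le\|\theta_k-\theta^*\|^2+R^2.\tag{4.5}$$

We have $\nabla^2\psi=\omega*D^2\varphi$ and $\omega(v+s)\ge e^{-\|s\|/(\eta^2T)}\omega(v)$. It follows that $\nabla^2\psi(\theta+s)\succeq e^{-\|s\|/(\eta^2T)}\nabla^2\psi(\theta)$, and therefore
$$\psi(\theta+s)-\psi(\theta)-\nabla\psi(\theta)^Ts\ge\tfrac12e^{-\|s\|/(\eta^2T)}\,s^T\nabla^2\psi(\theta)s.\tag{4.6}$$

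*Step 3: one iteration.* Let $j\in B_k$ and $x=\nabla\psi(\theta_j+s_j)\in K$. Convexity of $\psi$ and (2.2) give
$$\begin{aligned}V(\theta_{j+1})-V(\theta_j+s_j)&\le\tfrac12\|\theta_{j+1}-x\|^2-\tfrac12\|\theta_j+s_j-x\|^2\\&\le a_j\nu_j(h_K-h_\Theta)+\tfrac12Ga_j^2|\nu_j|.\end{aligned}\tag{4.7}$$

For the SPSA step, let $2a_jT\tau_j$ be the least eigenvalue of $\mathbb E_j[e^{-\|s_j\|/(\eta^2T)}s_js_j^T]$. This matrix differs from $2a_jT_j\Sigma_j$ in norm by at most
$$\frac{\mathbb E_j\|s_j\|^3}{\eta^2T}\le Ca_jT\,\frac{c_k}{\eta^2}\le Ca_jT\eta.$$
So $\tau_j$ is bounded away from zero, and $|\log\tau_j|\le C(\eta+\|\Sigma_j-I\|)$. By (4.6),
$$\mathbb E_jV(\theta_j+s_j)-V(\theta_j)\le(\theta_j-\nabla\psi(\theta_j))^T\mathbb E_js_j+\tfrac12\mathbb E_j\|s_j\|^2-a_jT\tau_j\operatorname{tr}\nabla^2\psi(\theta_j).$$
Add the conditional expectation of (4.7), and use (3.2), (3.3) and convexity of $L$. The result is
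$$\begin{aligned}\frac{\mathbb E_jV(\theta_{j+1})-V(\theta_j)}{a_j}\le{}&\mathbb E_j\nu_j(h_K-h_\Theta)+L(\nabla\psi(\theta_j))-L(\theta_j)\\&+T\big[p-\tau_j\operatorname{tr}\nabla^2\psi(\theta_j)\big]+r_j,\end{aligned}\tag{4.8}$$
where
$$r_j=CT_k(\eta+\|\Sigma_j-I\|)+Cc_k^2(\|\theta_j-\theta^*\|+R).$$

*Step 4: averaging over the block.* Jensen's inequality gives
$$\mathbb E_kL(\nabla\psi(\theta_J))\le\mathbb E_kL(\nabla\varphi(Y))=\int L\pi.$$
Discard the singular part of $D^2\varphi$, and use $\operatorname{tr}M\ge p+\log\det M$ for $M\succ0$. With (4.2), this gives
$$\begin{aligned}\mathbb E_k[\tau_J\operatorname{tr}\nabla^2\psi(\theta_J)]&\ge\mathbb E_k\operatorname{tr}[\tau_JQ(Y)]\\&\ge p+p\,\mathbb E_k\log\tau_J+\int\mu\log\mu-\int\pi\log\pi.\end{aligned}$$
Multiply (4.8) by $a_j/\Gamma$, apply $\mathbb E_k$, and sum over the block. The left side telescopes. By (4.4) and (4.5),
$$\mathbb E_kL(\theta_J)+T\int\mu\log\mu+T\log Z_T(K)\le\bar\nu(h_K-h_\Theta)+C\,\mathbb E_kr_J+\frac{\|\theta_k-\theta^*\|^2+R^2}{\Gamma}.\tag{4.9}$$

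*Step 5: removing the smoothing.* Let $\tilde L$ be a Lipschitz extension of $L|_\Theta$ to $\mathbb R^p$. Define
$$t(z)=\min\{t\ge0:z\in(1+t)\Theta\},\qquad F(z)=\frac{\tilde L(z)+t(z)/\eta}T.$$
Since $t(Y)\le\|W\|/r$ and $\mathbb E\|W\|=p\eta^2T$,
$$\int F\mu\le\mathbb E_kL(\theta_J)/T+C\eta.$$
Fubini's theorem and a dilation give
$$\int e^{-F}=\int_0^\infty e^{-s}\int_{(1+\eta Ts)\Theta}e^{-\tilde L/T}\,dz\,ds\le Z_T(\Theta)\int_0^\infty e^{-s+C\eta s}\,ds\le(1+C\eta)Z_T(\Theta).$$
Relative entropy is nonnegative, so $\int\mu\log\mu+\int F\mu\ge-\log\int e^{-F}$. Thus
$$\mathbb E_kL(\theta_J)+T\int\mu\log\mu\ge-T\log Z_T(\Theta)-C\eta T.$$
Substitution in (4.9) proves (4.3), with
$$e_k=\frac C{T_k}\Big[\mathbb E_kr_J+\frac{\|\theta_k-\theta^*\|^2+R^2}\Gamma\Big].$$
This variable does not depend on $K$ or $T$. By Proposition 3.2 and (4.1),
$$\mathbb Ee_k\le C\Big[\eta+c_k^2T_k^{\rho/2-1}\sqrt{\log k}+\frac{T_k^{\rho-1}\log k}{\eta ka_k}\Big]\le C\eta.\qquad∎$$

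To identify $\bar\nu$ from (4.3), two kinds of perturbation suffice: a Minkowski sum, and the inner parallel body $\Theta_{-t}=\{x:x+t\mathbb B\subset\Theta\}$. In both cases, the corners of $\Theta$ can only strengthen the bound that we need.

**Proposition 4.2.** *Suppose Assumption 1 holds. Then $|S_T|\le C(1+T)$. If $M\subset2\mathbb B$ is a convex body with $0$ in its interior and $\epsilon,T\in(0,1]$, then*
$$\frac{Z_T(\Theta+\epsilon TM)}{Z_T(\Theta)}\ge1+\epsilon e^{-C\epsilon}S_T(h_M),\qquad\frac{Z_T(\Theta_{-\epsilon T})}{Z_T(\Theta)}\ge1-\epsilon e^{C\epsilon}|S_T|.\tag{4.10}$$

*Proof.* The divergence theorem for the field $\theta e^{-L/T}$ gives
$$r|S_T|\le S_T(h_\Theta)\le pT+D\max\nolimits_\Theta\|\nabla L\|.$$

For (4.10), put $t=\epsilon T$ and first let $\Theta$ be a polytope. For each facet $F$ with normal $n$, choose $x_n\in M$ with $n^Tx_n=h_M(n)$. The prism $\operatorname{relint}F+(0,t]x_n$ lies in $(\Theta+tM)\setminus\Theta$ and has height $th_M(n)$.

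These prisms are disjoint. Indeed, suppose $\theta+sx_n=\theta'+s'x_{n'}$, with $\theta,\theta'$ in the relative interiors of different facets. The inner product with $n$ gives $s<s'$, while the inner product with $n'$ gives $s'<s$.

In the other direction, the prisms $F-[0,t]n$ cover $\Theta\setminus\Theta_{-t}$, as one sees by taking a nearest boundary point. Along each generating segment of either kind of prism, $L/T$ changes by at most $C\epsilon$. Integrating over the prisms proves (4.10) for polytopes.

For general $\Theta$, take inscribed polytopes converging to $\Theta$. Their perturbed sets are contained in those of $\Theta$, and their values of $Z_T$ converge. The boundary integrals converge too, because the image of surface measure under $\theta\mapsto(\theta,n(\theta))$ depends weakly continuously on the convex body [19, Section 4.2]. ∎

We can now prove the main result.

**Theorem 4.3.** *Suppose Assumptions 1–3 hold. For every $C^2$ function $u$ on the unit sphere,*
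$$\frac1k\sum_{j<k}\nu_j(u)=\frac1k\sum_{j<k}S_{T_j}(u)+O(k^{-\zeta/3})\qquad\text{almost surely}.$$
*Almost surely, the difference of the two averages tends to zero for all continuous $u$.*

*Proof.* After scaling, we may assume that the $C^2$ norm of $u$ is small. The 1-homogeneous extensions of $1\pm u$ are then convex. Each is the support function of a body $M$ as in Proposition 4.2.

Let $\epsilon=\sqrt\eta$, and let $T$ be any temperature in the block $B_k$. For large $k$, both $\Theta+\epsilon TM$ and $\Theta_{-\epsilon T}\supset(1-\epsilon T/r)\Theta$ are within distance $T$ of $\Theta$. Their support functions satisfy
$$h_{\Theta+\epsilon TM}-h_\Theta=\epsilon Th_M,\qquad h_{\Theta_{-\epsilon T}}-h_\Theta\le-\epsilon T.$$
Combining (4.3) with (4.10) yields
$$S_T(1\pm u)\le\bar\nu(1\pm u)+C\epsilon+e_k/\epsilon,\qquad|\bar\nu|\le|S_T|+C\epsilon+e_k/\epsilon.$$
Adding these inequalities gives
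$$|\bar\nu(u)-S_T(u)|\le C\epsilon+2e_k/\epsilon.$$

Let $X_k=\sum_{j\in B_k}[\nu_j(u)-S_{T_j}(u)]$. The weights in $\bar\nu$ are $(1+O(\eta))/|B_k|$. Also, (3.4) applies to $B_k$, because $\zeta<1-\alpha$. Therefore
$$\mathbb E|\mathbb E_kX_k|\le C|B_k|k^{-\zeta/2},\qquad\mathbb EX_k^2\le C|B_k|^2.$$

Partition the large integers into consecutive blocks $B_k$. Along this partition, the variables $X_k-\mathbb E_kX_k$ are martingale differences. The blocks that start before $N$ satisfy $\sum|B_k|^2\le CN^{2-\zeta}$. An incomplete block contributes at most $C$ times the largest block sum of $1+|\nu_j|$. By (3.4), this maximum has $L^2$ norm at most $CN^{1-\zeta/2}$. Doob's inequality now gives
$$\mathbb E\max_{k\le N}\Big|\sum_{j<k}[\nu_j(u)-S_{T_j}(u)]\Big|\le CN^{1-\zeta/2}.$$
Markov's inequality and the Borel–Cantelli lemma along $N=2^l$ prove the rate.

Taking $u=1$ shows that the averaged masses are almost surely bounded. The last claim follows by approximation from a countable dense set of $C^2$ functions. ∎

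It remains to ask whether the deterministic path $S_T$ has a limit. As for the central path [11], analyticity is enough. The next result covers real-analytic data, and also semialgebraic sets such as those defined by linear matrix inequalities.

**Corollary 4.4.** *Suppose Assumptions 1–3 hold, and that $\Theta$ and the graph of $L|_\Theta$ are subanalytic. Then $S_T$ has a weak limit $S_0$ as $T\to0$, and $k^{-1}\sum_{j<k}\nu_j\to S_0$ weakly, almost surely.*

*Proof.* The masses $|S_T|$ are bounded. It therefore suffices to show that $S_T(u)$ converges for each polynomial $u$ that is positive on the sphere. Put
$$f_0(t)=\operatorname{vol}(\Theta\cap\{L\le L^*+t\}),\qquad f_1(t)=\int_{\partial\Theta\cap\{L\le L^*+t\}}u(n)\,d\mathcal H.$$
Both are $p$-dimensional volumes of the fibers of globally subanalytic families. For $f_1$, take the region under the graph of $u(n(\theta))$ over the regular boundary points.

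By the theorem of Comte, Lion and Rolin [20], such a volume is a polynomial in globally subanalytic functions of $t$ and their logarithms. Those functions have convergent Puiseux expansions at $0^+$. Hence each $f_i$ either vanishes near zero or is asymptotic to a positive multiple of $t^\kappa|\log t|^j$ for some $\kappa,j$. The function $f_0$ is positive for $t>0$.

By Fubini's theorem,
$$S_T(u)=T\,\frac{\int_0^\infty f_1(Tt)e^{-t}dt}{\int_0^\infty f_0(Tt)e^{-t}dt}.$$
Dominated convergence shows that this ratio either tends to zero or is asymptotic to a multiple of $T^{\kappa'}|\log T|^{j'}$. Since it is bounded, it converges. Theorem 4.3 completes the proof. ∎

## 5 Asymptotic Result for Numbers of Constraint and Loss Steps

To pass from directions to step counts, we must be able to recognize a constraint from its normal.

**Assumption 4.** The $q_i$ are differentiable, and at no point of $\Theta$ do two active constraints have the same unit normal. If $\rho>0$ and $\alpha-\gamma>1/2$, the condition on normals is required only at $\theta^*$.

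This assumption places no bound on the number of active constraints. For linear constraints, it only excludes repeated half-spaces. Some condition of this kind is necessary, since the rule of [3] never uses the second copy of a repeated constraint.

**Theorem 5.1.** *Suppose Assumptions 1–4 hold. With $\lambda_i(T)$ as in (1.3),*
$$\frac{N_i(k)}k-\frac1k\sum_{j<k}\lambda_i(T_j)\to0\qquad\text{almost surely}.\tag{5.1}$$
*If $\lambda^\circ=\lim_{T\to0}\lambda(T)$ exists, it is a Lagrange multiplier for (1.1). In that case, almost surely, $N_i(k)/k\to\lambda_i^\circ$ and the proportion of steps that measure the loss tends to $1/(1+\sum_i\lambda_i^\circ)$. The limit exists for every problem covered by Corollary 4.4.*

*Proof.* Let $\Theta_0$ be the set, $\Theta$ or $\{\theta^*\}$, on which the normals are assumed distinct. Consider the compact set of pairs $(j,\nabla q_j(\theta))$ with $\theta\in\Theta_0$ and $q_j(\theta)=0$. These gradients are nonzero, by strict feasibility.

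We claim that the unit normal determines the pair. Suppose $q_i(\theta)=q_j(\theta')=0$ with a common normal $n$. Then $n^T\theta=n^T\theta'=h_\Theta(n)$, so the linearization of $q_i$ at $\theta$ vanishes at $\theta'$. It is a minorant of $q_i$, and $q_i(\theta')\le0$. Hence $q_i(\theta')=0$ and $\nabla q_i(\theta')=\nabla q_i(\theta)$. Assumption 4 forces $i=j$.

By Tietze's extension theorem, there are continuous functions $u_i$ on the sphere such that
$$\|\nabla q_j(\theta)\|\;u_i\Big(\frac{\nabla q_j(\theta)}{\|\nabla q_j(\theta)\|}\Big)=1_{\{i=j\}}\qquad\text{if }\theta\in\Theta_0,\ q_j(\theta)=0.\tag{5.2}$$

Since $\alpha-\gamma>1/4$, we have $\sum_k\mathbb E\|s_k\|^4<\infty$, so $s_k\to0$ almost surely. By (2.1) with $x=\theta_k$ and (3.3), all points of the $k$th loop lie within $o(1)$ of $\theta_k$. They therefore lie within $o(1)$ of $\Theta_0$, by Proposition 3.2 when $\Theta_0=\{\theta^*\}$.

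The loop has at most $C|\nu_k|=o(k)$ steps, so $a_l'/a_k\to1$ uniformly within it. By compactness, (5.2) holds up to $o(1)$ at each of these steps. Thus
$$N_i(k+1)-N_i(k)=\nu_k(u_i)+o(1)|\nu_k|.$$

Almost every boundary point has a unique normal. Near $\Theta_0$, exactly one constraint is active at such a point. When $\Theta_0=\{\theta^*\}$, the boundary outside any neighborhood of $\theta^*$ has exponentially small weight in (1.2) and (1.3), because $Z_T(\Theta)\ge C^{-1}T^pe^{-L^*/T}$. In both cases, $S_T(u_i)=\lambda_i(T)+o(1)$. Theorem 4.3 now gives (5.1), and Corollary 4.4 gives the final assertion.

For the multiplier property, fix $x\in\mathbb R^p$. Apply the divergence theorem to $(\theta-x)e^{-L/T}$, and use convexity of $L$ and the $q_i$:
$$-\sum_i\lambda_i(T)q_i(x)-o(1)\le\frac T{Z_T(\Theta)}\int_{\partial\Theta}n^T(\theta-x)e^{-L/T}d\mathcal H\le pT+L(x)-L^*.$$
In the limit, $L(x)+\sum_i\lambda_i^\circ q_i(x)\ge L^*$ for all $x$. This gives stationarity and complementary slackness at every minimizer. ∎

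Under quadratic growth, analyticity is not needed, and the limit is determined by derivatives at $\theta^*$. Let $g=\nabla L(\theta^*)$ and $g_i=\nabla q_i(\theta^*)$. Define the critical cone
$$\mathcal C=\{x:g^Tx\le0,\ g_i^Tx\le0\text{ for all active }i\}.$$
Let $U$ be its linear span, and let $\mathcal I$ be the set of active indices with $g_i\perp U$. For $b\in\mathbb R^m$, put
$$\mathcal Z(b)=\int_{\mathcal C}\int_{U^\perp}e^{-g^Tv-\frac12x^T\nabla^2L(\theta^*)x}\prod_{i\in\mathcal I}1\big\{g_i^Tv+\tfrac12x^T\nabla^2q_i(\theta^*)x\le b_i\big\}\,dv\,dx.$$
Integration over a zero-dimensional space means evaluation at zero.

**Proposition 5.2.** *Suppose Assumptions 1–4 hold with $\rho=1$, and the $q_i$ are $C^2$ near $\theta^*$. Then $\lambda^\circ$ exists, and*
$$\lambda_i^\circ=\frac{\partial}{\partial b_i}\log\mathcal Z(b)\Big|_{b=0}.\tag{5.3}$$

*Proof.* Let $\Phi_T(b)=\log Z_T(\{q\le Tb\})$. This function is concave in $b$, because marginals of log-concave functions are log-concave [21].

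By the coarea formula, each one-sided derivative in $b_i$ at zero is at most $\lambda_i(T)$. It is at least the same expression with the integral restricted to points where only $q_i$ is active. As in the preceding proof, these two bounds differ by $o(1)$.

Substitute $\theta=\theta^*+\sqrt Tx+Tv$, with $x\in U$ and $v\in U^\perp$. The KKT conditions imply $g\perp U$. By Taylor expansion, $e^{-(L-L^*)/T}1\{q\le Tb\}$ converges almost everywhere to the integrand of $\mathcal Z(b)$. The active constraints outside $\mathcal I$ give the restriction $x\in\mathcal C$.

We next find a dominating function. For bounded $b$, strict feasibility places $\{q\le Tb\}$ within distance $CT$ of $\Theta$. On this set, quadratic growth gives
$$T\|x\|^2\le C(L(\theta)-L^*+CT).$$
Hoffman's bound [22] states that the distance to a polyhedron is at most a constant times the largest violation of its inequalities. Together with convexity, it gives
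$$T\|v\|\le\operatorname{dist}(\theta-\theta^*,\mathcal C)\le C(L(\theta)-L^*+CT).$$
The integrands are therefore dominated by $C\exp[-(\|x\|^2+\|v\|)/C]$. Strict feasibility also gives $\mathcal Z(b)>0$. Hence
$$\Phi_T(b)-\Phi_T(0)\to\log\mathcal Z(b)-\log\mathcal Z(0).$$

No two active gradients are parallel. Equal directions are excluded by Assumption 4, and opposite directions by strict feasibility. For $i\in\mathcal I$, the integral over the slice where the $i$th inequality is an equality is therefore continuous in $b_i$. So $\mathcal Z$ has partial derivatives at zero. When concave functions converge pointwise, their one-sided derivatives converge wherever the limit is differentiable. This proves (5.3). ∎

At a sharp vertex, meaning $\mathcal C=\{0\}$, formula (5.3) becomes
$$\lambda_i^\circ=\frac{\operatorname{vol}_{p-1}(P\cap g_i^\perp)}{p\,\|g_i\|\operatorname{vol}_p(P)},\qquad P=\{v:g^Tv\le1,\ g_j^Tv\le0\text{ for all active }j\},\tag{5.4}$$
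for each active $i$. Up to the scaling of the constraints, these are the Wachspress–Warren barycentric coordinates [23], in the polar-volume form of [24]. In particular, a redundant linear constraint has limiting frequency zero even if it is always tested first.

Under LICQ, the multiplier solves a linear system. Corollary 5.3 shows that no comparably simple rule should be expected in general.

**Corollary 5.3.** *Given a rational linear program and an integer $N$ in unary, it is #P-hard to compute the limiting proportion of loss steps to within $2^{-N}$. This holds even when the solution is given.*

*Proof.* Let $P=\{x\in\mathbb R^d:v_i^Tx\le1\}$ be a polytope, with distinct nonzero $v_i$. Minimize $t$ subject to $v_i^Tx-t\le0$ and $t\le1$. The solution is the origin.

Let $F_i=P\cap\{v_i^Tx=1\}$. By (5.3), $\lambda_i^\circ$ is the probability that $i$ attains $\max_jv_j^Tx$ under the density proportional to $\exp(-\max_jv_j^Tx)$. Hence
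$$\lambda_i^\circ=\frac{\operatorname{vol}\operatorname{conv}(0,F_i)}{\operatorname{vol}P}=\frac{\operatorname{vol}_{d-1}F_i'}{d\,|v_{il}|\operatorname{vol}P},$$
where $F_i'$ is obtained from $F_i$ by deleting a coordinate $l$ with $v_{il}\ne0$.

These numbers sum to one. Halving the $i$th constraint function doubles $\lambda_i^\circ$, so the limiting proportion becomes $1/(2+\lambda_i^\circ)$. An oracle for the proportion thus gives every $\lambda_i^\circ$.

Choose $i$ with $\lambda_i^\circ\ge1/(2m)$. The formula reduces the computation of $\operatorname{vol}P$, to high relative precision, to that of $\operatorname{vol}_{d-1}F_i'$. Translate an interior point of $F_i'$ to the origin and repeat. Up to translation, each polytope encountered is a coordinate projection of a face of $P$, so it has a description of polynomial size. After $d$ rounds we have $\operatorname{vol}P$ to any polynomial number of digits. That task is #P-hard [25]. ∎

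## 6 Examples

### 6.1 Overview

We evaluate (5.3) exactly for two problems with $\theta=[t_1,t_2,t_3]^T$ and solution $\theta^*=0$. In each we add an inactive constraint that bounds $\Theta$, make the constraints Lipschitz away from $\Theta$, and take $(\alpha,\gamma)=(0.602,0.101)$.

### 6.2 A Linear Example

For $|b_1|,|b_2|<1$, minimize $t_3-b_1t_1-b_2t_2$ subject to the four constraints $\pm t_1\pm t_2-t_3\le0$.

Integrating out $t_3$ leaves the product density proportional to $e^{-|t_1|+b_1t_1}e^{-|t_2|+b_2t_2}$. The selected multipliers are the probabilities of the four quadrants:
$$\lambda^\circ_{\pm\pm}=\tfrac14(1\pm b_1)(1\pm b_2).$$

The set of all multipliers is a segment with direction $(1,-1,-1,1)$. If $b_1b_2\ne0$, both $\|\lambda\|^2$ and $\sum_i\log\lambda_i$ have nonzero derivative along this segment at $\lambda^\circ$. Thus SU selects neither the minimum-norm multiplier nor the analytic center reached by the logarithmic barrier [10].

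### 6.3 A Quadratic Example

For $\kappa\ge0$, minimize $t_3+t_2^2$ subject to
$$q_1=t_1-t_3\le0,\qquad q_2=-t_1-t_3\le0,\qquad q_3=\tfrac12(\kappa t_2^2-t_3)\le0.$$
The multipliers are the nonnegative solutions of $\lambda_1=\lambda_2$ and $2\lambda_1+\lambda_3/2=1$.

By (5.3), $\lambda_3^\circ/2$ is the probability that $\kappa t_2^2\ge|t_1|$ under the density proportional to $\exp(-\max\{|t_1|,\kappa t_2^2\}-t_2^2)$. A Gaussian integral gives
$$\lambda^\circ=\frac{(\kappa+1,\ \kappa+1,\ 2\kappa)}{3\kappa+2},\qquad\frac1{1+\sum_i\lambda_i^\circ}=\frac{3\kappa+2}{7\kappa+4}.$$
The gradients at $\theta^*$ do not depend on $\kappa$, but the limit does. First-order data therefore cannot determine the switching frequencies.

The noise is also essential. Replace the SPSA estimate by the exact gradient, take $\beta=0$, and start at $\theta^*$. If $q_3$ is tested first, every iteration returns to $\theta^*$ after two steps on $q_3$, so the frequencies are $(0,0,2)$. If $q_3$ is tested last, it is never used. With noisy measurements, both orders give the same vector $\lambda^\circ$.

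## 7 Conclusions

For convex problems, the constraint steps of switch updating SPSA follow the weighted surface-area measure (1.2). Under the conditions of Section 5, this has three consequences:

(a) The switching frequencies converge almost surely without LICQ or strict complementarity.

(b) Their limit is a Lagrange multiplier that depends only on the problem, so reordering the constraints cannot reduce the asymptotic number of constraint steps.

(c) The limit has an explicit integral formula, which involves volumes and curvatures in addition to the KKT equations.

Several questions remain open. We have not optimized the exponent in Theorem 4.3. The boundary gains $\alpha=1$ and $\gamma=\alpha/6$ are not covered. The proof also relies on convexity and on the asymptotic isotropy of the SPSA noise, so nonconvex constraints and anisotropic gradient noise would need further ideas.
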